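# An elementary proof of the a posteriori stress error bound for a regularized mixed finite element method in optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed two-material torsion problem is a degenerate convex minimization problem with a unique stress. Carstensen, Günther, and Rabus approximate this stress by a Yosida-regularized Raviart–Thomas method. Their main theorem is an a posteriori error bound for the lowest-order scheme in two dimensions, with piecewise constant load and regularization parameter. This paper derives that bound from one pointwise inequality and one explicit test function. The proof needs no regularized continuous problem, Helmholtz decomposition, or Clément interpolation. It applies to any polygonal Lipschitz domain without extra regularity of the stress, and it shows that the volume term of the estimator is zero. The two material constants of the published statement, which are not valid for all parameters, are corrected.

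**Key words.** mixed finite element method, optimal design, degenerate convex minimization, a posteriori error estimate

## 1. Introduction

This paper gives a short and self-contained proof of the a posteriori error estimate of Carstensen, Günther, and Rabus [7, Theorem 5.3]. The underlying problem comes from the optimal arrangement of two materials in the cross section $\Omega\subset\mathbb R^2$ of a bar under torsion. After relaxation, one minimizes

$$
E(v):=\int_\Omega\varphi_0(|\nabla v|)\,dx-\int_\Omega fv\,dx\qquad\text{over } v\in V:=H^1_0(\Omega). \tag{1.1}
$$

The density $\varphi_0$ is convex, but affine on an interval. Computations for this model appear in [12], and an adaptive conforming method is analyzed in [3].

The scheme of [7] approximates the stress $\sigma$ by a Raviart–Thomas function $\sigma_{\varepsilon h}$ and replaces the nonsmooth conjugate density by its Yosida regularization $\Phi_\varepsilon^*$. For the lowest-order scheme with piecewise constant $f$ and $\varepsilon$, the theorem makes two assertions about $p:=D\Phi^*_\varepsilon(\sigma_{\varepsilon h})$. First, the stress error is controlled by $\|\sqrt\varepsilon\,\sigma_{\varepsilon h}\|$ and the distance from $p$ to $\nabla V$. Second, this distance is controlled by the tangential jumps and the piecewise curl of $p$.

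In [7], the first assertion is proved through the solution $\sigma_\varepsilon$ of a regularized continuous problem. Strong convexity and a bound for $\Phi_0^*-\Phi_\varepsilon^*$ control $\sigma-\sigma_\varepsilon$, and strong monotonicity controls $\sigma_\varepsilon-\sigma_{\varepsilon h}$. The second assertion is proved with a Helmholtz decomposition and Clément interpolation, as in the linear theory [1, 6]. Later work treats other discretizations of (1.1) [8, 9] or estimators based on the primal-dual gap [5, 11], which can also account for regularization [10]. I know of no other proof of the estimate in [7].

Two observations replace these tools.

1. The stresses $\sigma$ and $\sigma_{\varepsilon h}$ can be compared directly at each point. Radial symmetry reduces the comparison to the inequality $t(s-t)\le s^2/4$.
2. On each triangle, $\sigma_{\varepsilon h}(x)=\alpha+\beta x$ with a *scalar* $\beta$. By the chain rule, $p$ is therefore a gradient on each triangle, despite the nonlinearity. It remains only to remove the jumps of its potential, and an explicit formula does this.

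Several ingredients have precedents. The orthogonality of the stress error to gradients is the Prager–Synge argument [14], also used in [7]. For $\varepsilon=0$, the pointwise inequality is the known convexity control of [3]. For linear mixed methods, piecewise potentials are due to Arbogast and Chen [2] and Vohralík [16, 17], who bases an a posteriori analysis on them. The second observation carries his construction over to the nonlinear scheme. The removal of jumps combines a nodal correction as in [13] with an extension of edge data of the kind used in [4].

Theorem 4.1 below has explicit constants. They differ from the published ones in that $\mu_2$ replaces $1/\mu_2$ and $C_{\rm reg}$ is a different function of the material parameters $\mu_1,\mu_2$. Remark 4.4 shows that both constants have to be changed. As in [7], only upper error bounds are proved.

Section 2 introduces the energy density and proves the pointwise inequality. Section 3 states the mixed method, and section 4 contains the theorem and its proof.

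Throughout, $\Omega$ is a bounded polygonal Lipschitz domain, not necessarily simply connected. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ stand for the scalar product and norm of $L^2(\Omega)$ or $L^2(\Omega;\mathbb R^2)$, and $\langle\cdot,\cdot\rangle$ or a dot for the Euclidean product.

## 2. Preliminaries

### 2.1. The energy density

Fix $0<\mu_1<\mu_2$ and $0<t_1<t_2$ with $\mu_2t_1=\mu_1t_2$. Up to an additive constant, which plays no role, $\varphi_0\in C^1(\mathbb R)$ is the even function with

$$
\varphi_0'(t)=\begin{cases}\mu_2t&\text{for }0\le t\le t_1,\\ \mu_2t_1&\text{for }t_1\le t\le t_2,\\ \mu_1t&\text{for }t_2\le t.\end{cases}
$$

Set $\Phi_0:=\varphi_0(|\cdot|)$ on $\mathbb R^2$ and $g(t):=\mu_2t-\varphi_0'(t)$. The formula shows that, on $[0,\infty)$,

$$
\varphi_0'\text{ and }g\text{ are nonnegative and nondecreasing, and }\ \varphi_0'(t)\ge\mu_1t. \tag{2.1}
$$

### 2.2. The conjugate density and its regularization

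For $\varepsilon>0$, define

$$
\varphi_0^*(s):=\sup_{t\in\mathbb R}\bigl(st-\varphi_0(t)\bigr),\qquad
\varphi_\varepsilon^*(s):=\inf_{z\in\mathbb R}\Bigl(\varphi_0^*(z)+\frac{(s-z)^2}{2\varepsilon}\Bigr),
$$

and set $\Phi_\varepsilon^*:=\varphi_\varepsilon^*(|\cdot|)$ on $\mathbb R^2$ for $\varepsilon\ge0$. The next lemma is classical convex analysis [15]. A proof is included for completeness.

**Lemma 2.1.** *For $\varepsilon>0$, the function $\Phi_\varepsilon^*$ is continuously differentiable, and $b=D\Phi_\varepsilon^*(B)$ satisfies $B=D\Phi_0(b)+\varepsilon b$ for every $B\in\mathbb R^2$.*

*Proof.* Let $q$ be the inverse of the odd increasing homeomorphism $t\mapsto\varphi_0'(t)+\varepsilon t$ of $\mathbb R$. For all $s,t,z\in\mathbb R$,

$$
\varphi_0^*(z)+\frac{(s-z)^2}{2\varepsilon}\ge zt-\varphi_0(t)+(s-z)t-\frac{\varepsilon t^2}2=st-\varphi_0(t)-\frac{\varepsilon t^2}2,
$$

with equality for $t=q(s)$ and $z=\varphi_0'(t)$. Thus $\varphi_\varepsilon^*(s)$ is the maximum over $t$ of the right-hand side, and $q(s)$ is a subgradient of $\varphi_\varepsilon^*$ at $s$. Since $q$ is continuous, $(\varphi_\varepsilon^*)'=q$. Hence $D\Phi_\varepsilon^*(B)=q(|B|)B/|B|$, with the value $0$ at $B=0$. ∎

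### 2.3. A pointwise inequality

**Lemma 2.2.** *Let $\varepsilon\ge0$ and $a,b\in\mathbb R^2$. Then $A:=D\Phi_0(a)$ and $B:=D\Phi_0(b)+\varepsilon b$ satisfy*

$$
|A-B|^2\le\langle A-B,\ \mu_2(a-b)-\varepsilon b\rangle+\frac{\mu_2\,\varepsilon}{4\mu_1^2}|B|^2 .
$$

*Proof.* Write $a=s\xi$ and $b=t\zeta$ with $s,t\ge0$ and unit vectors $\xi,\zeta$. Then $A=|A|\xi$ and $B=|B|\zeta$, where $|A|=\varphi_0'(s)$ and $|B|=\varphi_0'(t)+\varepsilon t$. Since $g\ge0$ and $\langle\xi,\zeta\rangle\le1$,

$$
\begin{aligned}
\langle A-B,\ \mu_2(a-b)-\varepsilon b\rangle-|A-B|^2
&=\bigl\langle|A|\xi-|B|\zeta,\ g(s)\xi-g(t)\zeta\bigr\rangle\\
&\ge(|A|-|B|)\,(g(s)-g(t)).
\end{aligned}
$$

By (2.1), the last product is nonnegative unless $t<s$ and $|A|<|B|$. In that case, (2.1) gives

$$
0<|B|-|A|\le\varepsilon t,\qquad 0\le g(s)-g(t)\le\mu_2(s-t),\qquad \mu_1s\le|A|<|B|.
$$

The product is then at least $-\mu_2\varepsilon\,t(s-t)\ge-\mu_2\varepsilon s^2/4\ge-\mu_2\varepsilon|B|^2/(4\mu_1^2)$. ∎

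## 3. The mixed formulation and its discretization

### 3.1. Continuous problem

Let $f\in L^2(\Omega)$, and let $u\in V$ minimize (1.1). The stress and the Euler–Lagrange equation are

$$
\sigma=D\Phi_0(\nabla u),\qquad \operatorname{div}\sigma+f=0\quad\text{in }\Omega. \tag{D}
$$

The first relation is equivalent to its dual form $\nabla u\in\partial\Phi_0^*(\sigma)$.

### 3.2. Discrete problem

Let $\mathcal T$ be a triangulation of $\Omega$ into closed triangles without hanging nodes. Let $\mathcal E$ be the set of all its edges, including those on $\partial\Omega$. For an edge $E$ of length $h_E$, fix a unit tangent $\tau_E$ and an adjacent triangle $T_+$ with outer unit normal $\nu_E$ on $E$. The jump of a piecewise continuous function $w$ is $[w]_E:=w|_{T_+}-w|_{T_-}$ if $E=T_+\cap T_-$, and $[w]_E:=w|_{T_+}$ if $E\subset\partial\Omega$. The piecewise gradient is written $\nabla_{\mathcal T}$.

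Let $M$ be the largest number of edges at a node. Let $\kappa$ be the largest value of $\|\nabla\lambda\|_{L^2(T)}$ over all $T\in\mathcal T$ and all barycentric coordinates $\lambda$ of $T$. Both are bounded in terms of the smallest angle $\omega_0$ in $\mathcal T$, namely $M\le1+2\pi/\omega_0$ and $\kappa^2\le\cot\omega_0$.

The space $P_0(\mathcal T)$ consists of the piecewise constant functions. The space $RT_0(\mathcal T)$ consists of the fields in $H(\operatorname{div},\Omega)$ that have the form $\alpha+\beta x$ on each triangle, with $\alpha\in\mathbb R^2$ and $\beta\in\mathbb R$. Its basis function $\psi_E$ satisfies $\psi_E\cdot\nu_E=1$ on $E$ and has zero normal component on every other edge.

Given a positive $\varepsilon\in P_0(\mathcal T)$, a discrete solution is a pair $(u_{\varepsilon h},\sigma_{\varepsilon h})\in P_0(\mathcal T)\times RT_0(\mathcal T)$ with

$$
\begin{aligned}
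(D\Phi_\varepsilon^*(\sigma_{\varepsilon h}),\tau_h)+(u_{\varepsilon h},\operatorname{div}\tau_h)&=0&&\text{for all }\tau_h\in RT_0(\mathcal T),\\
(\operatorname{div}\sigma_{\varepsilon h}+f,v_h)&=0&&\text{for all }v_h\in P_0(\mathcal T).
\end{aligned}\tag{D$_{\varepsilon h}$}
$$

## 4. A posteriori error analysis

**Theorem 4.1.** *Let $f,\varepsilon\in P_0(\mathcal T)$ with $\varepsilon>0$. Let $(u,\sigma)$ solve* (D), *let $(u_{\varepsilon h},\sigma_{\varepsilon h})$ solve* (D$_{\varepsilon h}$), *and set $p:=D\Phi_\varepsilon^*(\sigma_{\varepsilon h})$. With*

$$
C_{\rm reg}:=\frac{\sqrt{\mu_1}+\sqrt{\mu_2}}{2\mu_1}\qquad\text{and}\qquad C:=10\,\kappa M,
$$

*the stress error satisfies*

$$
\|\sigma-\sigma_{\varepsilon h}\|\le C_{\rm reg}\|\sqrt\varepsilon\,\sigma_{\varepsilon h}\|+\mu_2\min_{v\in V}\|p-\nabla v\|, \tag{4.1}
$$

*and*

$$
\min_{v\in V}\|p-\nabla v\|\le C\Bigl(\sum_{E\in\mathcal E}\bigl\|h_E^{1/2}[p]_E\cdot\tau_E\bigr\|_{L^2(E)}^2\Bigr)^{1/2}. \tag{4.2}
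$$

*Moreover, $\operatorname{curl}p=0$ in the interior of every triangle.*

Estimate (4.1) is [7, (5.4)] with corrected constants. The residual in [7, (5.5)] is

$$
\sum_{E\in\mathcal E}\bigl\|h_E^{1/2}[p]_E\cdot\tau_E\bigr\|_{L^2(E)}+\sum_{T\in\mathcal T}|T|^{1/2}\|\operatorname{curl}p\|_{L^2(T)}.
$$

It dominates the square root in (4.2), so that estimate follows as well. The hypothesis $\sigma_\varepsilon\in H^1(\Omega;\mathbb R^2)$ of [7] is not needed, and $C$ no longer depends on $\varepsilon$.

### 4.1. The stress error

*Proof of (4.1).* Since $f$ is piecewise constant, $e:=\sigma-\sigma_{\varepsilon h}$ is divergence free. Hence $(e,\nabla u)=0=(e,\nabla v)$ for all $v\in V$. Lemma 2.1 gives $\sigma_{\varepsilon h}=D\Phi_0(p)+\varepsilon p$. Integrate Lemma 2.2 with $a=\nabla u$ and $b=p$, and abbreviate $\delta:=\frac{\sqrt{\mu_2}}{2\mu_1}\|\sqrt\varepsilon\,\sigma_{\varepsilon h}\|$. This yields

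$$
\|e\|^2\le\bigl(e,\ \mu_2(\nabla v-p)-\varepsilon p\bigr)+\delta^2\le\|e\|\bigl(\mu_2\|p-\nabla v\|+\|\varepsilon p\|\bigr)+\delta^2 .
$$

For nonnegative numbers, $x^2\le xy+\delta^2$ implies $x\le y+\delta$. Therefore

$$
\|e\|\le\mu_2\|p-\nabla v\|+\|\varepsilon p\|+\delta .
$$

Finally, (2.1) gives $|\sigma_{\varepsilon h}|\ge(\mu_1+\varepsilon)|p|\ge2\sqrt{\mu_1\varepsilon}\,|p|$, so that $\|\varepsilon p\|\le\|\sqrt\varepsilon\,\sigma_{\varepsilon h}\|/(2\sqrt{\mu_1})$. Minimization over $v$ proves (4.1). ∎

### 4.2. The residual bound

The first lemma identifies $p$ as a piecewise gradient. The second removes the jumps of its potential.

**Lemma 4.2.** *There is a piecewise $C^1$ function $w$ with $\nabla_{\mathcal T}w=p$ and $\int_E[w]_E\,ds=0$ for all $E\in\mathcal E$.*

*Proof.* On a triangle $T$, the parameter $\varepsilon$ is constant and $\sigma_{\varepsilon h}(x)=\alpha+\beta x$. Set

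$$
w|_T(x):=c_T+\begin{cases}\beta^{-1}\Phi_\varepsilon^*(\alpha+\beta x)&\text{if }\beta\ne0,\\ \langle D\Phi_\varepsilon^*(\alpha),x\rangle&\text{if }\beta=0,\end{cases}
$$

and choose $c_T\in\mathbb R$ so that $w$ has the mean value $u_{\varepsilon h}|_T$ on $T$. Then $\nabla_{\mathcal T}w=p$. Since $\operatorname{div}\psi_E$ is piecewise constant, the divergence theorem and (D$_{\varepsilon h}$) give

$$
\int_E[w]_E\,ds=(\nabla_{\mathcal T}w,\psi_E)+(w,\operatorname{div}\psi_E)=(p,\psi_E)+(u_{\varepsilon h},\operatorname{div}\psi_E)=0.\qquad∎
$$

**Lemma 4.3.** *Let $w$ be Lipschitz continuous on each triangle, with $\int_E[w]_E\,ds=0$ for all $E\in\mathcal E$. Set $\eta_E:=h_E^{1/2}\|\partial_s[w]_E\|_{L^2(E)}$, where $\partial_s$ is the derivative along $E$. Then some $v\in V$ satisfies*

$$
\|\nabla_{\mathcal T}w-\nabla v\|^2\le C^2\sum_{E\in\mathcal E}\eta_E^2 .
$$

*Proof.* Each jump $[w]_E$ has a zero on $E$, so $|[w]_E|\le\int_E|\partial_s[w]_E|\,ds\le\eta_E$ on $E$.

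*Correction at the nodes.* For a boundary node $z$, set $c_z:=0$. For an interior node $z$, set $c_z:=w|_K(z)$ with one fixed triangle $K\ni z$. Let $d$ be the piecewise affine function with $d|_T(z)=w|_T(z)-c_z$ at each vertex $z$ of each triangle $T$. Going around $z$ from $T$ to $K$, or to $\partial\Omega$, expresses $d|_T(z)$ as a signed sum of values $[w]_E(z)$ over distinct edges $E\ni z$. Hence

$$
\|\nabla d\|_{L^2(T)}\le\kappa\sum_{z\text{ vertex of }T}\ \sum_{E\ni z}\eta_E\le2\kappa\sum_{E\cap T\ne\emptyset}\eta_E. \tag{4.3}
$$

*Correction on the edges.* For an edge $E$ with end points $z_1,z_2$, set

$$
\gamma(\theta):=[w-d]_E\bigl((1-\theta)z_1+\theta z_2\bigr)\qquad\text{for }0\le\theta\le1 .
$$

By construction, $\gamma(0)=\gamma(1)=0$. Thus $[d]_E$ is the affine interpolant of $[w]_E$, and $\partial_s[d]_E$ is the mean of $\partial_s[w]_E$. It follows that $\max|\gamma|\le\|\gamma'\|_{L^2(0,1)}\le\eta_E$.

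Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $T_+$, where $\lambda_1,\lambda_2$ belong to $z_1,z_2$. Define

$$
d_E:=\rho\,\gamma(\theta)\quad\text{on }T_+,\qquad\text{where }\rho:=\lambda_1+\lambda_2\ \text{ and }\ \theta:=\lambda_2/\rho,
$$

with $d_E:=0$ at the third vertex and on all other triangles. The jump of $d_E$ equals $[w-d]_E$ on $E$ and is zero on every other edge. On $T_+$, the gradient

$$
\nabla d_E=-\gamma(\theta)\nabla\lambda_3+\gamma'(\theta)\bigl((1-\theta)\nabla\lambda_2-\theta\nabla\lambda_1\bigr)
$$

is bounded, and $dx=2|T_+|\,\rho\,d\rho\,d\theta$. Consequently,

$$
\|\nabla d_E\|_{L^2(T_+)}\le\kappa\bigl(\max|\gamma|+\|\gamma'\|_{L^2(0,1)}\bigr)\le2\kappa\eta_E. \tag{4.4}
$$

*Summation.* The function $v:=w-d-\sum_Ed_E$ is piecewise Lipschitz, and its jumps vanish on all interior and boundary edges. Hence $v\in V$. By (4.3) and (4.4),

$$
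\|\nabla(w-v)\|_{L^2(T)}\le4\kappa\sum_{E\cap T\ne\emptyset}\eta_E .
$$

Each triangle meets at most $3M$ edges, and each edge meets at most $2M$ triangles. The Cauchy–Schwarz inequality gives the assertion with the constant $16\kappa^2\cdot6M^2\le C^2$. ∎

*End of the proof of Theorem 4.1.* The function $w$ of Lemma 4.2 satisfies $\nabla_{\mathcal T}w=p$. Thus $\operatorname{curl}p=0$ in each triangle, and $\partial_s[w]_E=[p]_E\cdot\tau_E$ on each edge. Lemma 4.3 now gives (4.2). ∎

### 4.3. Remarks on the constants and hypotheses

*Remark 4.4 (the material constants).* The factor $1/\mu_2$ in [7, Theorem 5.3] stems from the monotonicity constant $\mu_2+\varepsilon$ in [7, subsection 2.3(iii)]. That constant is inverted, as $D\Phi_\varepsilon^*(B)=B/(\mu_2+\varepsilon)$ for small $B$. The following example shows that the statement itself is affected.

Let $\Omega$ be an equilateral triangle and $f\equiv1$. The solution $U\in V$ of $-\Delta U=1$ is a multiple of the product of the barycentric coordinates of $\Omega$. Let $S_h\in RT_0(\mathcal T)$ be the usual mixed approximation of $\nabla U$ on a fixed mesh. Since $U$ is cubic, $S_h\ne\nabla U$.

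Given $\mu_1<\mu_2$, choose $t_1$ so large that $|\nabla U|,|S_h|\le\mu_2t_1$ in $\Omega$, and let $\varepsilon>0$ be constant. Then (D) and (D$_{\varepsilon h}$) are solved with $\sigma=\nabla U$, $\sigma_{\varepsilon h}=S_h$, and $p=S_h/(\mu_2+\varepsilon)$. Because $\nabla U-S_h$ is orthogonal to $\nabla V$,

$$
\min_{v\in V}\|p-\nabla v\|=\frac{\|\nabla U-S_h\|}{\mu_2+\varepsilon}.
$$

Suppose that (4.1) holds with constants $C_1,C_2$, independent of $\varepsilon$, in place of $C_{\rm reg},\mu_2$. Then

$$
\Bigl(1-\frac{C_2}{\mu_2+\varepsilon}\Bigr)\|\nabla U-S_h\|\le C_1\sqrt\varepsilon\,\|S_h\| .
$$

The limit $\varepsilon\to0$ forces $C_2\ge\mu_2$. So the factor $\mu_2$ in (4.1) is optimal, and $1/\mu_2$ is not admissible for $\mu_2>1$.

For $C_2=\mu_2$, the choice $\varepsilon=\mu_2$ forces $C_1\ge c\,\mu_2^{-1/2}$, where $c:=\|\nabla U-S_h\|/(2\|S_h\|)>0$ is independent of the materials. For a fixed ratio $\mu_2/\mu_1$, the constant $C_{\rm reg}$ of Theorem 4.1 has exactly this order, whereas that of [7] decays faster as $\mu_2\to\infty$. No further optimality of $C_{\rm reg}$ is claimed.

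*Remark 4.5 (other equilibrated fields).* The proof of (4.1) uses the discrete problem only through $\operatorname{div}\sigma_{\varepsilon h}+f=0$. It therefore applies to any field in $H(\operatorname{div},\Omega)$ with this divergence. For the regularized continuous stress $\sigma_\varepsilon$, the field $D\Phi_\varepsilon^*(\sigma_\varepsilon)$ lies in $\nabla V$ and the minimum vanishes. This recovers the regularization estimate $\|\sigma-\sigma_\varepsilon\|\le C_{\rm reg}\|\sqrt\varepsilon\,\sigma_\varepsilon\|$ of [7, Theorem 5.1], with the present constant.

*Remark 4.6 (vanishing regularization).* Theorem 4.1 remains true if $\varepsilon=0$ on some triangles, provided (D$_{\varepsilon h}$) holds with $D\Phi_0^*$ read on each of them as a single-valued selection of $\partial\Phi_0^*$. There, Fenchel duality gives $\sigma_{\varepsilon h}=D\Phi_0(p)$, and Lemma 2.2 admits $\varepsilon=0$. The function $\Phi_0^*$ is locally Lipschitz, and it is $C^1$ off the circle of radius $\mu_2t_1$. So the potential in Lemma 4.2 is piecewise Lipschitz, with $\partial_s[w]_E=[p]_E\cdot\tau_E$ at all but finitely many points of each edge. This suffices for Lemma 4.3.
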